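# Spurious Local Optima in the Static Pricing of Large Loss Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask whether the asymptotic optimality of static pricing in loss networks extends to the locally optimal prices that gradient methods seek. Capacities and arrival rates grow in proportion to $n$, and demand curves are smooth and strictly decreasing, with strictly concave revenue rates. The limiting revenue function has no spurious local maxima, yet the answer is negative. Consider any network in which calls take one unit of each link they use, no link is redundant, and some class uses two links. We construct linear demands for which, for all large $n$, a local maximum loses a fixed fraction of the optimal revenue. With two links and three classes, that fraction can be arbitrarily close to one. In the positive direction, we show for all routing matrices that 1) every limit of stationary points maximizes the fluid revenue on some face of the capacity polytope, and 2) offered loads that cannot be improved within distance $\delta\le1$ lose only $O(\sqrt n/\delta)$. The search radius needed for asymptotic optimality is, in the worst case, exactly of order $n^{-1/2}$.**

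## I. Introduction

Optimal pricing of a multi-class loss network is a dynamic program that is too large to solve in most cases of interest. Two simplifications make it practical. The first is to use static prices, which are asymptotically optimal when capacities and demands grow together [2]–[4]. The second is to tune these prices along an estimated gradient of the revenue [5]. Campos-Náñez and Patek [1] combine the two and add on-line estimation of unknown rates. However, the first simplification is justified by a property of the *best* static prices, while the second aims only at a *local* optimum. Are locally optimal static prices also asymptotically optimal?

For a single link on which every call takes one unit, the matter is settled. Static prices have strong guarantees at every capacity [6], [7], and Elmachtoub and Shi [7] show that optimizing them is a concave fractional program. For networks, the guarantees in [3], [4], [7] concern optimal or specially constructed prices. The general criterion of Bhandari and Russo [8] for the absence of bad stationary points rests on closure of the policy class under policy improvement, which static prices lack.

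Hill climbing in loss networks goes back to Kelly's work on implied costs [9], and the possible lack of concavity has long been recognized. Hunt [10] gave exact expressions for the implied costs and found that their Erlang fixed-point approximation need not be asymptotically correct. To our knowledge, it has not been determined whether bad local maxima survive in large networks, or how bad they can be.

In this paper we answer both questions for smooth demands with strictly concave revenue rates. There is good reason to expect that bad local maxima disappear: the normalized revenue converges uniformly to a function whose local maxima are all global. Nevertheless, among networks with 0–1 routing, they survive for suitable linear demands in *every* network that does not split into separate links. On two links they can earn an arbitrarily small share of the optimal revenue. We also locate all possible limits of stationary points, and find the order of the search radius that removes the bad ones.

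The cause is a variance effect. Saturating one link damps the fluctuations of the traffic through it, which reduces blocking on a neighboring link. The benefit is only of order $\sqrt n$, but it is gained over a range of loads of width $n^{-1/2}$. Its gradient is therefore as large as that of the leading term, and it can hold a link at capacity although the link's Lagrange multiplier is negative.

Our tools include Kelly's fluid approximation [11] and the conditioned Gaussian limit of Hunt and Kelly [12]; we prove the uniform versions that we need. Expansions of revenue to order $\sqrt n$ were used for a single shared resource by Maglaras and Zeevi [13].

Section II sets up the model and its fluid limit. Section III locates the stationary points, bounds the search radius, and classifies the networks. Section IV constructs arbitrarily poor local maxima and returns to the example of [1].

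## II. Static Pricing of Large Loss Networks

A network has $L$ links and $K$ classes. A call of class $k$ holds $M_{lk}$ units of link $l$ for an exponential time of mean $1/\beta_k$. The matrix $M$ has nonnegative integer entries and no zero row or column. In the $n$-th system the capacities are $nC$, where $C$ is a vector of positive integers. Calls of class $k$ arrive as a Poisson process of rate $n\alpha_k(u_k)$, and each call that fits is accepted and pays $u_k$. This is the model of [1, Sec. IV], with all parameters known.

We take as variables the offered loads $\nu_k=\alpha_k(u_k)/\beta_k$, and write $p_k(\nu_k)=\beta_ku_k$ for the price per unit of holding time. The stationary state $X$ has the product-form law
$$\pi(x)\propto\prod_k\frac{(n\nu_k)^{x_k}}{x_k!},\qquad x\in I_n=\{x\in\mathbb Z_+^K:Mx\le nC\}.\tag{1}$$
By Little's law, the average revenue is
$$\lambda_n(\nu)=E[V],\qquad V=\sum_kp_k(\nu_k)X_k .$$

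### A. Structural Assumptions

The following assumption is in force throughout.

*Assumption 1:* The load vector ranges over $\mathcal U=\prod_k[0,\bar\nu_k]$, with $0<\bar\nu_k<\infty$. Each $p_k$ is continuously differentiable on $[0,\bar\nu_k]$, with $p_k'<0$ and $p_k(\bar\nu_k)=0$. Each function $\nu_kp_k(\nu_k)$ is strictly concave.

Linear demands satisfy this assumption. The change from prices to loads is a diffeomorphism, so it preserves local maxima and stationary points. Unlike [1], we allow each price to rise until demand vanishes. The bad local maxima constructed below are interior points, so they also occur under price caps close to that level.

Call $\nu$ *stationary* if $\lambda_n$ has no positive derivative at $\nu$ in a feasible direction. Put $\xi_k=-\nu_kp_k'(\nu_k)\ge0$. Differentiating (1) gives
$$\nu_k\,\partial_k\lambda_n=\operatorname{Cov}(V,X_k)-\xi_kE[X_k].$$
Hence every stationary point satisfies
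$$\operatorname{Cov}(V,X_k)\ge\xi_kE[X_k],\quad\text{with equality if }\nu_k<\bar\nu_k.\tag{2}$$

The *fluid problem* is to maximize
$$R(\nu)=\sum_k\nu_kp_k(\nu_k)\quad\text{over}\quad P=\{\nu\in\mathcal U:M\nu\le C\}.$$
Let $\nu^\circ$ be its unique solution and $R^*$ its value. Constants below depend on $M$, $C$ and $p$, but not on $n$ or $\nu$.

### B. Preliminaries

For each $\nu\in\mathcal U$ there is a unique $y=y(\nu)$ such that, for some $\zeta\in\mathbb R_+^L$,
$$y_k=\nu_ke^{-(M^\top\zeta)_k},\qquad My\le C,\qquad\zeta\cdot(C-My)=0.\tag{3}$$
These are the optimality conditions for minimizing the strictly convex function $\sum_k(y_k\log(y_k/\nu_k)-y_k)$ subject to $y\geq0$ and $My\le C$; see [11]. We fix one such $\zeta$ for each $\nu$, and define
$$\Lambda(\nu)=\sum_ky_kp_k(\nu_k).$$
Since $y\le\nu$ and $y\in P$, we have $\Lambda(\nu)\le R(y)\le R^*$. On $P$ we have $y=\nu$ and $\Lambda=R$.

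A link with $\zeta_l>0$ is full. Thus, for a constant $c_0>0$,
$$\zeta_l>0\ \Longrightarrow\ y_k\ge c_0\ \text{ for some class }k\text{ using link }l.\tag{4}$$
For this class $\zeta_l\le\log(\bar\nu_k/c_0)$, so $\zeta$ is uniformly bounded.

*Lemma 1:* Let $S=nC-MX$ and $\bar C=\max_lC_l$. Then
$$E\exp\left(\frac{\|X-ny\|^2}{4n\bar C}+\frac{\zeta\cdot S}{2}\right)=O(1).$$

*Proof:* Put $a=ny$ and $S(x)=nC-Mx$. By (3),
$$\pi(x)\propto e^{-\zeta\cdot S(x)}\prod_k\frac{a_k^{x_k}}{x_k!}.$$
The map $T(x)=\lfloor(x+a)/2\rfloor$, taken coordinatewise, sends $I_n$ into itself and is at most $2^K$-to-one. Since $\zeta\cdot(nC-Ma)=0$ and $\zeta$ is bounded,
$$\zeta\cdot S(T(x))\le\tfrac12\,\zeta\cdot S(x)+O(1).$$

Consider one coordinate and drop its index. Let $t=\lfloor(x+a)/2\rfloor$, and let $\theta$ be the ratio of $a^t/t!$ to $a^x/x!$. If $a=0$, only $x=0$ has positive probability, and $\theta=1$. Otherwise we use $\log z\ge1-1/z$.

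If $x\ge a$, then $\theta=\prod_{j=t+1}^xj/a$. There are at least $(x-a)/2$ factors, each at least $(x+a)/(2a)$. Hence $\log\theta\ge(x-a)^2/(2(x+a))$.

If $x<a$, then $\theta=\prod_{j=x+1}^ta/j$. There are at least $(a-x)/2-1$ factors, each at least $2a/(x+a)\in(1,2]$. Hence $\log\theta\ge(x-a)^2/(4a)-\log2$.

Both $x$ and $a$ are at most $n\bar C$. Multiplying over the coordinates, we obtain a constant $c>0$ with
$$\pi(T(x))\ge c\,\pi(x)\exp\left(\frac{\|x-a\|^2}{4n\bar C}+\frac{\zeta\cdot S(x)}2\right).$$
The left side sums to at most $2^K$. ■

In particular, since $\zeta\cdot S\ge0$,
$$\lambda_n(\nu)=n\Lambda(\nu)+O(\sqrt n),\qquad\operatorname{Var}V=O(n),\qquad\operatorname{Var}(\zeta\cdot S)=O(1).\tag{5}$$
The optimal static revenue is therefore $nR^*+O(\sqrt n)$. The next lemma shows that every local maximum of $\Lambda$ is global.

*Lemma 2:* There is $c>0$ such that, for all $\nu\in\mathcal U$ and $\delta\in(0,1]$, some $\nu'\in\mathcal U$ with $\|\nu'-\nu\|\le\delta$ satisfies
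$$\Lambda(\nu')-\Lambda(\nu)\ge c\,\delta\,(R^*-\Lambda(\nu)).$$

*Proof:* Suppose first that $\|\nu-y\|\le\delta/2$. Take $\nu'=y+s(\nu^\circ-y)\in P$, with $s=\delta/(2\max\{1,\operatorname{diam}\mathcal U\})$. By concavity,
$$\Lambda(\nu')=R(\nu')\ge(1-s)R(y)+sR^*\ge(1-s)\Lambda(\nu)+sR^*.$$

Otherwise, take $\nu_k'=\nu_ke^{-s(M^\top\zeta)_k}$, with $s\in(0,1)$ chosen so that $\|\nu'-\nu\|=\delta/2$. The pair $(y,(1-s)\zeta)$ solves (3) for $\nu'$. Thus $y$ is unchanged and no price falls.

Since $\|\nu'-\nu\|=O(s\max_l\zeta_l)$, some link has $s\zeta_l\ge c_1\delta$, for a constant $c_1>0$. The class given by (4) satisfies $y_k\ge c_0$ and $\nu_k-\nu_k'\ge c_0(1-e^{-c_1\delta})$. As $p_k'$ is bounded away from zero, $\Lambda$ increases by at least a constant times $\delta$. This suffices because $R^*-\Lambda(\nu)\le R^*$. ■

## III. Local Optimization

### A. Limits of Stationary Points

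The function $R$ has a unique maximizer on each nonempty face of $P$, including $P$ itself. Let $\mathcal F$ be the finite set of these maximizers.

*Proposition 1:* Suppose that $\nu^n$ is stationary for $\lambda_n$ and that $\nu^n\to\nu^*$ along a subsequence. Then $\nu^*\in\mathcal F$, and $\lambda_n(\nu^n)/n\to R(\nu^*)$ along that subsequence.

*Proof:* We first show that no link is overloaded in the limit. Multiply (2) by $(M^\top\zeta)_k\ge0$ and sum over $k$. By (5) and the Cauchy–Schwarz inequality,
$$\sum_k(M^\top\zeta)_k\,\xi_kE[X_k]\le-\operatorname{Cov}(V,\zeta\cdot S)=O(\sqrt n).$$
All terms on the left are nonnegative. If $\zeta_l>0$, the class given by (4) has $\xi_k$ bounded away from zero, and $E[X_k]\ge nc_0/2$ for large $n$. Hence $\zeta=O(n^{-1/2})$ and $\|\nu^n-y(\nu^n)\|=O(n^{-1/2})$. It follows that $\nu^*\in P$ and $\lambda_n(\nu^n)/n\to R(\nu^*)$.

Put $\rho=n\nu^n$. By Lemma 1, $\|X-\rho\|/\sqrt n$ has uniformly sub-Gaussian tails.

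Now consider the smallest face of $P$ containing $\nu^*$. Its directions $d$ are defined by $d_k=0$ when $\nu_k^*\in\{0,\bar\nu_k\}$, and $(Md)_l=0$ when $(M\nu^*)_l=C_l$. This space is spanned by integer vectors. Since $R$ is concave, it is enough to prove that $\nabla R(\nu^*)\cdot d=0$ for each integer direction $d$.

Let $G_n=\{x\in I_n:\pi(x)>0,\ \|x-\rho\|\le\epsilon n\}$. If $\epsilon$ is small and $n$ is large, then $x\pm d\in I_n$ for all $x\in G_n$. Moreover, uniformly on $G_n$,
$$g(x):=\frac{\pi(x+d)}{\pi(x)}=\prod_{k:d_k\ne0}\frac{\rho_k^{d_k}x_k!}{(x_k+d_k)!}=1-\sum_{k:d_k\ne0}d_k\frac{x_k-\rho_k}{\rho_k}+O\left(\frac1n+\frac{\|x-\rho\|^2}{n^2}\right).$$
With $w=p(\nu^n)$, the substitution $x\mapsto x+d$ gives
$$E\left[g(X)(V-\lambda_n+w\cdot d)\,\mathbf 1_{\{X\in G_n\}}\right]=E\left[(V-\lambda_n)\,\mathbf 1_{\{X\in G_n+d\}}\right].$$
Both events fail with exponentially small probability, and $V=O(n)$. The right side therefore tends to zero. Inserting the expansion of $g$ on the left, we find
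$$w\cdot d-\sum_{k:d_k\ne0}d_k\frac{\operatorname{Cov}(V,X_k)}{\rho_k}\to0.$$
For the classes in this sum, (2) eventually holds with equality, and $E[X_k]/\rho_k\to1$. Hence $(w-\xi)\cdot d\to0$. Since $w-\xi=\nabla R(\nu^n)$, the result follows. ■

Thus, in the limit, stationarity gives all the optimality conditions of the fluid problem except the signs of the multipliers.

### B. The Search Radius

Call $\nu$ *$\delta$-optimal* if it maximizes $\lambda_n$ over the points of $\mathcal U$ within distance $\delta$ of $\nu$.

*Proposition 2:* For $\delta\in(0,1]$, every $\delta$-optimal point satisfies
$$\lambda_n(\nu)\ge nR^*-O(\sqrt n/\delta).$$
Moreover, there is a constant $h>0$ such that every sequence of $(h/\sqrt n)$-optimal points converges to $\nu^\circ$.

*Proof:* Take $\nu'$ from Lemma 2. Since $\lambda_n(\nu')\le\lambda_n(\nu)$, (5) gives
$$c\delta(R^*-\Lambda(\nu))\le\Lambda(\nu')-\Lambda(\nu)=O(n^{-1/2}).$$
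A second use of (5) proves the first claim.

Points that are $(h/\sqrt n)$-optimal are stationary. By Proposition 1 and the first claim, each of their limit points lies in $\mathcal F$ and has $R\ge R^*-O(1/h)$. The set $\mathcal F$ is finite, so for large $h$ only $\nu^\circ$ qualifies. ■

### C. Local Maxima near a Face

We next give a condition under which a point of $\mathcal F$ is a limit of local maxima, whatever the signs of its multipliers.

Let $\nu^*\in P$ be an interior point of $\mathcal U$, and let $A$ consist of the rows of $M$ that are tight at $\nu^*$. Suppose that $A$ has full row rank $r\ge1$, and that
$$\nabla R(\nu^*)=A^\top q\quad\text{for some }q\in\mathbb R^r.$$
With $\xi$ evaluated at $\nu^*$, set
$$D=\operatorname{diag}(\nu^*),\qquad\Gamma=ADA^\top,\qquad\kappa=AD\xi.$$
For $\mu\in\mathbb R^r$, let $Z$ have the normal law $\mathsf N(\mu,\Gamma)$ conditioned on $Z\ge0$. Define
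$$m(\mu)=E[Z],\qquad B(\mu)=\Gamma^{-1}(m(\mu)-\mu),\qquad\ell(\mu)=q\cdot m(\mu)+\kappa\cdot B(\mu).\tag{6}$$
Integrating the gradient of the density over the orthant shows that $B_l$ is the marginal density of $Z_l$ at zero. In particular, $B>0$. The two terms of $\ell$ are the scaled costs of idle capacity and of blocking.

A *well* of $\ell$ is a compact set $W$ containing a point $\mu^0$ with $\ell(\mu^0)<\min_{\partial W}\ell$. A well persists under perturbations of $\ell$ that are uniformly small on $W$.

*Lemma 3:* Suppose that $\ell$ has a well. Then there are $h,\eta>0$ and, for all large $n$, compact sets $\Omega_n\subset\operatorname{int}\mathcal U$ and points $\nu^n\to\nu^*$ such that

1. $\nu^n$ maximizes $\lambda_n$ over $\Omega_n$;
2. $\Omega_n$ contains the ball of radius $h/\sqrt n$ about $\nu^n$;
3. $\lambda_n\le\lambda_n(\nu^n)-\eta\sqrt n$ on $\partial\Omega_n$.

*Proof:* Let $F=\{z:Az=A\nu^*,\ \|z-\nu^*\|\le\epsilon\}$. Choose $\epsilon$ so that $F\subset\operatorname{int}\mathcal U$ and the other links remain slack on $F$. The point $\nu^*$ is the unique maximizer of $R$ on $F$. Introduce coordinates $(z,\mu)$ by
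$$\nu=z+b/\sqrt n,\qquad b=-DA^\top\Gamma^{-1}\mu,\qquad Az=A\nu^*.$$
This is an affine bijection onto $\mathbb R^K$, and $\mu=\sqrt n\,A(\nu^*-\nu)$. Let $\Omega_n$ be the image of $F\times W$.

By (1), $X$ is a vector of independent Poisson variables conditioned on $MX\le nC$. Take any convergent sequence of coordinates in $F\times W$. Before conditioning, $(X-nz)/\sqrt n$ converges in law to $\mathsf N(b,\operatorname{diag}z)$, with bounded second moments. The slack constraints hold with probability tending to one. The tight constraints say that $A(X-nz)\le0$, which in the limit is an event of positive probability with a null boundary.

Let $Y$ have the law $\mathsf N(b,\operatorname{diag}z)$ conditioned on $AY\le0$. It follows that $E[X]=nz+\sqrt n\,E[Y]+o(\sqrt n)$, uniformly on $F\times W$. Expanding the prices, we obtain, again uniformly,
$$\lambda_n(\nu)=nR(z)+\sqrt n\,\Psi(z,\mu)+o(\sqrt n),\tag{7}$$
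where $\Psi(z,\mu)=p(z)\cdot E[Y]-\xi(z)\cdot b$ is continuous.

At $z=\nu^*$, the vector $-AY$ has the law of $Z$. Gaussian regression on $AY$ gives $E[Y]-b=-DA^\top B(\mu)$. Since $p(\nu^*)=\xi+A^\top q$,
$$\Psi(\nu^*,\mu)=q\cdot AE[Y]+\xi\cdot(E[Y]-b)=-\ell(\mu).$$

Put $2\eta=\min_{\partial W}\ell-\ell(\mu^0)$. Consider any sequence, or subsequence, of points $(z^n,\mu^n)\in F\times W$ whose revenue is at least that of $(\nu^*,\mu^0)$ minus $\eta\sqrt n$. By (7),
$$\sqrt n\,(R(\nu^*)-R(z^n))-\Psi(z^n,\mu^n)\le\ell(\mu^0)+\eta+o(1).$$
Hence $z^n\to\nu^*$ and $\limsup\ell(\mu^n)\le\ell(\mu^0)+\eta$. Such a sequence therefore stays a positive distance from the relative boundary of $F\times W$. This proves 3), and it applies to maximizers $\nu^n$ over $\Omega_n$.

Finally, moving $\nu$ by $h/\sqrt n$ moves $\mu$ by $O(h)$ and $z$ by $O(h/\sqrt n)$. Thus 2) holds for small $h$. ■

We call $\nu^*$ a *trap* if the conclusions of Lemma 3 hold and $R(\nu^*)<R^*$. The local maxima $\nu^n$ then earn a share of the optimal revenue that tends to $R(\nu^*)/R^*<1$. By 3), gradient flow started near $\nu^n$ never leaves $\Omega_n$. By 2), the order $n^{-1/2}$ in Proposition 2 cannot be reduced for an instance that has a trap.

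To construct traps we use linear demands. Given positive vectors $\nu^*$, $w$ and $\xi$, the functions
$$p_k(\nu_k)=w_k-\xi_k(\nu_k/\nu_k^*-1),\qquad\bar\nu_k=\nu_k^*(1+w_k/\xi_k),\tag{8}$$
satisfy Assumption 1. They have prices $w$ and the prescribed values $\xi$ at $\nu^*$, and $\nabla R(\nu^*)=w-\xi$.

### D. Networks That Admit Traps

A link is *redundant* if its constraint follows from the others on $\mathbb R_+^K$. Deleting redundant links one at a time changes neither $I_n$ nor $\lambda_n$.

*Proposition 3:* Suppose that $M$ has entries in $\{0,1\}$ and that no link is redundant.

1. If every class uses exactly one link, then every stationary point of $\lambda_n$ is a global maximizer, for all $n$ and all demands satisfying Assumption 1.
2. Otherwise, there is a nonempty open set of linear demands for which the network has a trap.

Part 1) is the fractional programming observation of [7], and is included to complete the classification.

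*Proof:* 1) The revenue is a sum of terms in separate variables, one for each link. For a link of capacity $c$, the term is $f/g$, where $f=n\sum_k\nu_kp_k(\nu_k)$ and
$$g=\frac1{1-\operatorname{Erl}(\rho,c)}=1+\frac{\rho\operatorname{Erl}(\rho,c-1)}c,\qquad\rho=n\sum_k\nu_k.$$
Here $\operatorname{Erl}$ is Erlang's loss formula, and the sums run over the classes on the link. The lost traffic $\rho\operatorname{Erl}(\rho,c-1)$ is convex in $\rho$ [14]. At a stationary point with $f/g=\theta\geq0$, the concave function $f-\theta g$ is stationary and equals zero. Hence $f\le\theta g$ everywhere.

2) The proof has four steps.

*Step 1: a point with two tight links.* Let class $k$ use at least two links, and let $P_0=\{\nu\ge0:M\nu\le C\}$. Each link defines a facet of $P_0$. Project $P_0$ along coordinate $k$. Over the interior of the projection, the largest feasible $\nu_k$ is a positive, concave, piecewise affine function, with one piece for each link used by $k$.

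This function is not affine, so its graph contains a point $\nu^*$ in the relative interior of a face of codimension two. Such a face lies in exactly two facets. Thus $\nu^*>0$, exactly two links are tight at $\nu^*$, and both carry class $k$.

Their rows are distinct nonzero 0–1 vectors, hence linearly independent. Label the links 1 and 2 so that some class $j$ uses link 2 but not link 1. Since they share class $k$, we have $\Gamma_{12}>0$.

*Step 2: saturating link 1 lowers the cost on link 2.* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\psi=\varphi/\Phi$. The law $\mathsf N(t\sigma,\sigma^2)$ conditioned on $[0,\infty)$ has mean and density at zero
$$\hat m=\sigma(t+\psi(t)),\qquad\hat B=\psi(t)/\sigma.$$
By Sampford's inequalities [15], $\hat m\hat B=\psi(t)(t+\psi(t))=-\psi'(t)$ lies in $(0,1)$ and is strictly decreasing in $t$. Also, $t+\psi(t)$ increases from $0$ to $\infty$. Consequently, decreasing $\sigma$ with $\hat m$ fixed increases $t$ and strictly decreases $\hat B$.

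Let $a_\infty$ be the minimum over $t$ of $\hat m+\nu_j^*\hat B$ when $\sigma^2=\Gamma_{22}$. It is attained, since the expression diverges as $t\to\pm\infty$. Put
$$\tilde\sigma^2=1/(\Gamma^{-1})_{22}=\Gamma_{22}-\Gamma_{12}^2/\Gamma_{11}<\Gamma_{22}.$$
By the preceding paragraph, there is $\theta_2$ such that the density proportional to $\exp(\theta_2s-s^2/(2\tilde\sigma^2))$ on $[0,\infty)$ has $\hat m+\nu_j^*\hat B<a_\infty$.

Now take $\mu=\Gamma(\theta_1,\theta_2)^\top$ with $\theta_1<0$. The density of $Z_2$ at $s$ is proportional to
$$e^{\theta_2s}\int_0^\infty|\theta_1|e^{\theta_1z}\exp\left(-\tfrac12(z,s)\Gamma^{-1}(z,s)^\top\right)dz.$$
As $\theta_1\to-\infty$, this converges pointwise to $\exp(\theta_2s-s^2/(2\tilde\sigma^2))$. It is dominated by $\exp(\theta_2s-s^2/(2\Gamma_{22}))$. Therefore some $\mu^0$ satisfies
$$m_2(\mu^0)+\nu_j^*B_2(\mu^0)<a_\infty.\tag{9}$$

*Step 3: a well when $q=(0,1)$.* Take $\xi_j=1$, and $\xi_i=\epsilon\in(0,1)$ for $i\ne j$. Then $0<\kappa_1=O(\epsilon)$ and $\nu_j^*\le\kappa_2=\nu_j^*+O(\epsilon)$. With $q=(0,1)$,
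$$\ell=m_2+\kappa_1B_1+\kappa_2B_2.$$
By (9), we can fix $\epsilon$ so small that $\ell(\mu^0)<a_\infty$.

We claim that $\{\mu:\ell(\mu)\le\ell(\mu^0)\}$ is bounded. On this set $m_2$, $B_1$ and $B_2$ are bounded. Since $\mu=m-\Gamma B$, it follows that $\mu_2$ is bounded and $\mu_1$ is bounded below.

If the set were unbounded, it would contain a sequence with $\mu_1\to+\infty$ and $\mu_2$ convergent. Along this sequence the constraint $Z_1\ge0$ disappears, and $(m_2,B_2)$ tends to a pair $(\hat m,\hat B)$ with $\sigma^2=\Gamma_{22}$. Then $\liminf\ell\ge a_\infty$, a contradiction. Hence a sufficiently large closed ball is a well.

*Step 4: a negative multiplier.* The well persists for $q=(-\epsilon',1)$, if $\epsilon'\in(0,\epsilon)$ is small enough. The vector $w=\xi+A^\top q$ is positive, so (8) defines linear demands to which Lemma 3 applies. A direction $d$ with $Ad=(-1,0)^\top$ is feasible at $\nu^*$, and $\nabla R(\nu^*)\cdot d=\epsilon'>0$. Thus $\nu^*$ is a trap.

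Finally, perturb the coefficients of the demands. The maximizer of $R$ on the face changes continuously, and so do $q$, $\Gamma$ and $\kappa$. The well and the inequality $q_1<0$ both persist. ■

## IV. Pricing an Access Link and a Trunk: an Illustration

Proposition 3 does not say how much a trap can cost. We now show that it can cost almost everything.

### A. Arbitrarily Poor Local Maxima

Class 1 uses an access link and a trunk, while classes 2 and 3 use only the trunk. For a positive integer $H$, let
$$M=\begin{pmatrix}1&0&0\\1&1&1\end{pmatrix},\qquad C=\begin{pmatrix}H\\H+1\end{pmatrix}.$$

*Proposition 4:* For every $\vartheta>0$ there are an integer $H$ and linear demands, both independent of $n$, such that for all large $n$ the function $\lambda_n$ has an interior local maximizer $\nu^n$ with
$$\lambda_n(\nu^n)\le\vartheta\max_{\nu\in\mathcal U}\lambda_n(\nu).$$

*Proof:* Take $\nu^*=(H,\frac12,\frac12)$. Both links are tight, and
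$$\Gamma=\begin{pmatrix}H&H\\H&H+1\end{pmatrix},\qquad\Gamma^{-1}=\begin{pmatrix}1+1/H&-1\\-1&1\end{pmatrix}.$$
Use the coordinates $\mu=(-Ht,-Ht-v)$. The pair $(Z_1,G)$, where $G=Z_1-Z_2$, has density proportional to
$$e^{-ts-s^2/(2H)}\varphi(g-v),\qquad s\ge0,\quad g\le s.$$
From (6),
$$B_2=v-E[G],\qquad B_1+B_2=t+E[Z_1]/H.$$
Also $\kappa_1=H\xi_1$ and $\kappa_2=H\xi_1+(\xi_2+\xi_3)/2$. The relation $w=\xi+M^\top q$ reads $w_1=\xi_1+q_1+q_2$ and $w_i=\xi_i+q_2$ for $i=2,3$. Substitution in (6) gives
$$\ell=w_1E[Z_1]+H\xi_1t-q_2v+\frac{w_2+w_3}2\,(v-E[G]).\tag{10}$$

Put $\gamma=\varphi(1)/\sqrt{\Phi(-1)}$. For small $\epsilon>0$ and large $H$, choose
$$\xi_1=\xi_3=H^{-2},\qquad\xi_2=2-2\gamma\epsilon-H^{-2},\qquad q_2=\gamma\epsilon,\qquad q_1=\epsilon^2-\gamma\epsilon-H^{-2}.$$
Then $w$ and $\xi$ are positive, $w_1=\epsilon^2$, and $w_2+w_3=2$. Define the demands by (8).

Integrating out $g$, and writing $\omega(s)=e^{-ts-s^2/(2H)}$ and $J=\int_0^\infty\omega(s)\Phi(s-v)\,ds$, we have
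$$E[Z_1]=\frac1J\int_0^\infty s\,\omega(s)\Phi(s-v)\,ds,\qquad v-E[G]=\frac1J\int_0^\infty\omega(s)\varphi(s-v)\,ds.$$
Set $t=\epsilon\tau$. Let first $H\to\infty$ and then $\epsilon\to0$. By dominated convergence, uniformly on compact subsets of $\{(\tau,v):\tau>0\}$,
$$tJ\to1,\qquad tE[Z_1]\to1,\qquad(v-E[G])/t\to\Phi(v).$$
Hence (10) gives, in the same sense,
$$\ell/\epsilon\ \to\ \ell_0(\tau,v)=\frac1\tau+\tau\Phi(v)-\gamma v.$$

The gradient of $\ell_0$ vanishes at $v=-1$, $\tau=\Phi(-1)^{-1/2}$. There $\partial_\tau^2\ell_0>0$, and the Hessian has determinant
$$\varphi(1)\,(2\Phi(-1)-\varphi(1))>0,$$
because $2\Phi(-1)>0.31$ and $\varphi(1)<0.25$. A small disc about this point is therefore a well of $\ell_0$. So $\ell$ has a well for every small $\epsilon$ and all $H$ large enough, depending on $\epsilon$.

Lemma 3 and Proposition 1 give interior local maximizers with
$$\lambda_n(\nu^n)/n\to R(\nu^*)=H\epsilon^2+1.$$
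On the other hand, $p_3(H)\ge\gamma\epsilon-2/H>0$ for large $H$. Thus $(0,0,H)\in P$ and $R^*\ge H\gamma\epsilon-2$. Consequently,
$$\limsup_{H\to\infty}\frac{R(\nu^*)}{R^*}\le\frac\epsilon\gamma.$$
Choose a small $\epsilon<\gamma\vartheta$, and then a large $H$. The result follows from (5). ■

In this example, cheap traffic of class 1 fills the access link and most of the trunk. The access link shields the valuable class 2 from that traffic. It would be far better to replace class 1 by class 3. But class 3 bypasses the access link, and the first additional calls of class 3 weaken the shield at a cost that exceeds what they pay. This cost is of order $\sqrt n$, and it bars the way to a gain of order $n$.

### B. Example: The Three-Link Network

The numerical example of [1] has three links of equal capacity and three classes, each using a different pair of links. No link is redundant, so Proposition 3 applies. With unit capacities before scaling, the construction can be carried out at $\nu^*=(\frac23,\frac13,\frac13)$, where the two links of class 1 are tight. This network therefore has a trap for an open set of linear demands. The demands constructed are asymmetric, and we make no claim about the symmetric demands simulated in [1].

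## V. Conclusions

The asymptotic optimality of static prices does not pass to local optima. For 0–1 routing without redundant links, it passes to them for all demands satisfying Assumption 1 exactly when no class uses two links. The loss can otherwise be nearly total, even with exact gradients and known parameters.

The failure is nonetheless limited in two ways, for every routing matrix. Stationary points have only finitely many possible limits, one for each face of $P$. Comparing revenues over a sufficiently large multiple of the distance $n^{-1/2}$ excludes all but the optimal one.

We have not classified networks with unequal bandwidth requirements, nor estimated the probability that a particular stochastic algorithm enters a trap from a given starting point.

## References

[1] E. Campos-Náñez and S. D. Patek. Adaptive Optimization of Markov Reward Processes. *Proceedings of the 44th IEEE Conference on Decision and Control and the European Control Conference*, 2005.

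[2] I. Ch. Paschalidis and J. N. Tsitsiklis. Congestion-Dependent Pricing of Network Services. *IEEE/ACM Transactions on Networking*, 8(2):171–184, 2000.

[3] I. Ch. Paschalidis and Y. Liu. Pricing in Multiservice Loss Networks: Static Pricing, Asymptotic Optimality, and Demand Substitution Effects. *IEEE/ACM Transactions on Networking*, 10(3):425–438, 2002.

[4] X. Lin and N. B. Shroff. Simplification of Network Dynamics in Large Systems. *IEEE/ACM Transactions on Networking*, 13(4), 2005.

[5] P. Marbach and J. N. Tsitsiklis. Simulation-Based Optimization of Markov Reward Processes. *IEEE Transactions on Automatic Control*, 46(2):191–209, 2001.

[6] O. Besbes, A. N. Elmachtoub, and Y. Sun. Static Pricing: Universal Guarantees for Reusable Resources. *Operations Research*, 70(2), 2022.

[7] A. N. Elmachtoub and J. Shi. The Power of Static Pricing for Reusable Resources. arXiv:2302.11723.

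[8] J. Bhandari and D. Russo. Global Optimality Guarantees for Policy Gradient Methods. *Operations Research*, 72(5), 2024.

[9] F. P. Kelly. Routing in Circuit-Switched Networks: Optimization, Shadow Prices and Decentralization. *Advances in Applied Probability*, 20:112–144, 1988.

[10] P. J. Hunt. Implied Costs in Loss Networks. *Advances in Applied Probability*, 21:661–680, 1989.

[11] F. P. Kelly. Blocking Probabilities in Large Circuit-Switched Networks. *Advances in Applied Probability*, 18:473–505, 1986.

[12] P. J. Hunt and F. P. Kelly. On Critically Loaded Loss Networks. *Advances in Applied Probability*, 21:831–841, 1989.

[13] C. Maglaras and A. Zeevi. Pricing and Capacity Sizing for Systems with Shared Resources: Approximate Solutions and Scaling Relations. *Management Science*, 49(8):1018–1038, 2003.

[14] A. Harel. Convexity Properties of the Erlang Loss Formula. *Operations Research*, 38(3):499–505, 1990.

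[15] M. R. Sampford. Some Inequalities on Mill's Ratio and Related Functions. *Annals of Mathematical Statistics*, 24:130–132, 1953.
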